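# A SHORT PROOF OF THE $4k$ BOUND FOR DISJOINT PATHS IN $k$-EDGE-OUTERPLANAR GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a theorem of Bentz [Disjoint paths in sparse graphs, Discrete Applied Mathematics 157 (2009) 3558–3568]: the maximum edge-disjoint paths problem has integrality gap at most $4k$ in $k$-edge-outerplanar graphs, and, given the embedding, a solution within this ratio can be found in polynomial time. The proof uses one greedy pass over a maximum spanning tree and the nonplanarity of $K_{3,3}$. With the help of two known results on trees, we also lower the bound to $3k$.

## 1 Introduction

This paper deals with edge-disjoint paths and multicuts in undirected planar graphs that have few layers of edges.

An instance consists of a graph $G=(V,E)$, positive integer capacities $c(e)$ on the edges, and a list $\mathcal N$ of pairs $(s_i,s'_i)$ of distinct vertices, called *nets*. A *net path* is an elementary path joining the two vertices of a net. A *multiflow* assigns nonnegative amounts to net paths so that each edge $e$ carries at most $c(e)$ in total. The *maximum integer multiflow problem* (MaxIMF) asks for integer amounts of largest sum, and its unit capacity case is the *maximum edge-disjoint paths problem* (MaxEDP). The *integrality gap* is the ratio of the fractional optimum to the integer one. A *multicut* is a set of edges meeting every net path, and MinMC asks for one of least capacity.

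In trees, Garg, Vazirani and Yannakakis [6] compute an integer multiflow and a multicut whose values are within a factor 2. They also show that the integrality gap is unbounded in planar graphs. Bentz introduced the $k$-edge-outerplanar graphs and proved that the gap for MaxEDP is at most $4k$ in this class [1, Theorem 5]. Later work covers other classes with larger ratios. The gap is $O(r3^r)$ [4], and in fact $O(r^3)$ [5], in graphs of tree-width $r$, and the weighted problem has a 224-approximation in capacitated outerplanar graphs [8].

Bentz's proof has two ingredients. The first is a spanning tree whose fundamental cuts have at most $2k$ edges. He builds it face by face, and bounds the cuts by an induction with a case analysis on bridges, blocks and their boundaries. The second is the primal-dual algorithm of [6], which routes flow up the tree and then prunes the saturated edges in a second pass.

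Shorter routes to the first ingredient can be extracted from work on other questions, and they are the closest to ours. Bodlaender [2] (see also [7, Lemma 3.3]) extends a spanning forest one layer at a time, and argues inductively by identifying the new fundamental cycles with the faces of an auxiliary graph. Ostrovskii [9, Proposition 1] takes a breadth-first search tree of the dual graph, and uses the correspondences between trees and dual trees and between cuts and dual cycles. See also [3] for $k$-outerplanar graphs of bounded degree. Either argument can be combined with [6] to obtain Bentz's theorem.

We keep Bentz's plan of routing on a spanning tree, and simplify both ingredients. Our tree is Bodlaender's, but we define it as a maximum spanning tree, the weight of an edge being the number of its layer. Each layer can then be examined on its own, because three of its edges in one fundamental cut give a $K_{3,3}$ minor. (Behind this lies the classical fact that a minimal cut of a plane graph has at most two edges on a face.) This needs no induction, no case analysis and no dual graph. We then route the nets in the usual bottom-up order, as in [6], but select the cut edges at once, so that the pruning pass and its analysis disappear. This greedy rule is folklore for paths in a tree, and we prove what we need about it.

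Section 2 fixes the notation. Sections 3 and 4.1 contain the whole proof of Bentz's theorem. Section 4.2 gives complements, including the bound $3k$. Section 5 briefly recovers the results of [1] on graphs with a fixed cyclomatic number and on cacti.

## 2 Preliminary notations and definitions

Given a plane graph $G$, set $G_1=G$. Let the *layer* $L_i$ be the set of edges on the outer face of $G_i$, and obtain $G_{i+1}$ from $G_i$ by deleting these edges. A graph is *$k$-edge-outerplanar* if it has an embedding with $E=L_1\cup\dots\cup L_k$. Subgraphs inherit this property, since deletions can only enlarge the outer face. Components can be treated separately, so we take $G$ connected.

We write $\|F\|$ for the value of a multiflow $F$ and $\|C\|$ for the capacity of a multicut $C$. Every net path meets $C$, so $\|F\|\le\|C\|$, even when $F$ is fractional. Hence an integer multiflow $F$ and a multicut $C$ with $\|C\|\le\alpha\|F\|$ show that the integrality gap is at most $\alpha$, and that $F$ achieves this ratio.

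Let $T$ be a spanning tree of $G$, and let $T[x,y]$ be its path from $x$ to $y$. For an edge $e$ of $T$, the *fundamental cut* $\delta(e)$ is the set of edges of $G$ joining the two components of $T\setminus\{e\}$. Equivalently, it is the set of edges $(x,y)$ with $e\in T[x,y]$. We use two elementary facts.

**(a)** If $e\in T[x,y]$, then every path of $G$ from $x$ to $y$ meets $\delta(e)$. Indeed, $x$ and $y$ lie in different components of $T\setminus\{e\}$.

**(b)** If $T$ has maximum weight for some edge weights and $f=(x,y)\in E$, then no edge of $T[x,y]$ is lighter than $f$. Otherwise, exchanging that edge for $f$ would give a heavier tree.

## 3 A one-pass algorithm

The following polynomial-time algorithm takes edge weights $w$ as a parameter.

1. Compute a spanning tree $T$ of maximum weight for $w$, and root it anywhere. Call the vertex of a path of $T$ that is nearest to the root its *top*.
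2. Scan the paths $T[s_i,s'_i]$ by nonincreasing depth of their tops. If the current path has no marked edge, route it, and mark its one or two edges incident to its top.
3. Let $C$ be the union of the cuts $\delta(e)$ over all marked edges $e$.

**Lemma 1.** *The routed paths are edge-disjoint, and $C$ is a multicut of $G$.*

*Proof.* Once scanned, each path $T[s_i,s'_i]$ contains a marked edge. Hence $C$ is a multicut, by (a).

Let $p$ be a routed path, and let $q$ be a path scanned later that shares an edge $g$ with $p$. Both tops lie on the way from $g$ to the root, and the top of $q$ is no deeper than that of $p$. So $q$ contains the part of $p$ that starts with $g$ and climbs to the top of $p$. The last edge of this part is marked, so $q$ is not routed. $\square$

## 4 Integrality gap in $k$-edge-outerplanar graphs

### 4.1 Bounding the gap by $4k$

As in [1], the algorithm receives the graph together with its embedding.

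**Theorem 1** (Bentz [1])**.** *Given a graph with unit capacities and a $k$-edge-outerplanar embedding of it, one can find in polynomial time an integer multiflow $F$ and a multicut $C$ with $\|C\|\le 4k\|F\|$. In particular, MaxEDP has integrality gap at most $4k$ in $k$-edge-outerplanar graphs.*

We run the algorithm of Section 3 with $w(f)=i$ for each $f\in L_i$. The resulting tree $T$ has the following property.

**Lemma 2.** *Every fundamental cut of $T$ has at most two edges in each layer.*

*Proof.* Let $e=(u,v)$ be an edge of $T$, and suppose that $\delta(e)$ contains three edges $f_1,f_2,f_3$ of $L_i$. Let $A$ and $B$ be the components of $u$ and $v$ in the forest $(T\setminus\{e\})\cap G_i$; they are disjoint. The path of $T$ between the ends of $f_j$ contains $e$, and it lies in $G_i$ by (b). Hence each $f_j$ joins $A$ to $B$.

The edges $f_j$ are on the outer face of $G_i$. So $G_i$ remains planar if we subdivide each $f_j$ by a vertex $x_j$, and join $x_1,x_2,x_3$ to a new vertex $z$ placed in that face. Contracting $A$ and $B$ now produces a $K_{3,3}$ with sides $\{A,B,z\}$ and $\{x_1,x_2,x_3\}$, a contradiction. $\square$

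*Proof of Theorem 1.* Let $F$ send one unit along each routed path. By Lemma 1, $F$ is feasible and $C$ is a multicut. At most $2\|F\|$ edges are marked, and by Lemma 2 each of them contributes at most $2k$ edges to $C$. Thus $\|C\|\le4k\|F\|$. $\square$

### 4.2 Further consequences

The algorithm routes at most one path per net, so Theorem 1 also holds when each net may be served only once. With general capacities, we can send $\min_e c(e)$ units along each routed path. This gives the extension stated in [1, Corollary 2].

**Corollary 1.** *Given a $k$-edge-outerplanar embedding and capacities with $\max_e c(e)\le\beta\min_e c(e)$, one can find in polynomial time an integer multiflow $F$, using at most one path per net, and a multicut $C$ with $\|C\|\le4\beta k\|F\|$.*

Bentz leaves open whether the integrality gap can reach $4k$. It cannot, as we see by comparing directly with the fractional optimum. We use the standard coloring argument (see, e.g., [8]) and two published results:

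- MaxEDP is solvable in polynomial time in trees [6].
- A family of paths in a tree, repetitions allowed, that uses each edge at most $L$ times can be split into at most $3L/2$ classes of edge-disjoint paths [10].

**Theorem 2.** *MaxEDP has integrality gap at most $3k$ in $k$-edge-outerplanar graphs. Given the embedding, a solution within this ratio can be found in polynomial time.*

*Proof.* Take a rational optimal fractional multiflow, of value $\varphi$, and a common denominator $N$ of its amounts. Scaling by $N$ gives $N\varphi$ net paths that use each edge of $G$ at most $N$ times. Replace each of them by the path with the same ends in the tree $T$ of Lemma 2. By (a), an edge $e$ of $T$ is now used at most $N|\delta(e)|\le2kN$ times. So the new paths split into at most $3kN$ edge-disjoint classes, and one class has at least $\varphi/(3k)$ paths. Solving MaxEDP exactly in $T$ gives at least as many. $\square$

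Finally, for fixed $k$, the conclusion of Theorem 1 can be reached in polynomial time without the embedding. Start with $H=G$. For a set $S$ of at most $4k$ edges of $H$, let $R(S)$ consist of $S$ and the edges of those components of $H\setminus S$ that contain no net path. While $H$ contains a net path, find by enumeration a set $S$ such that $R(S)$ contains one, route that path, and delete $R(S)$ from $H$.

To see that $S$ exists, consider the algorithm of Section 4.1 on a component of $H$ containing a net path. Let $S$ be the union of the fundamental cuts of the edges marked with the first routed path. The subtrees below these edges are components of $H\setminus S$. They contain the other edges of that path and, by the scanning order, no net path.

The paths routed by this procedure are edge-disjoint. A net path of $H$ that meets $R(S)$ must meet $S$, so the sets $S$ together form a multicut, with at most $4k$ edges per routed path.

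## 5 Graphs with a fixed cyclomatic number and cacti

Facts (a) and (b) also give the other gap bounds of [1], which allow arbitrary capacities. Here we do use, as Bentz does, the theorem of [6]: in a capacitated tree, an integer multiflow $F$ and a multicut $C_T$ with $\|C_T\|\le2\|F\|$ can be found in polynomial time. Let $\gamma=|E|-|V|+1$ be the cyclomatic number of $G$.

**Theorem 3** (Bentz [1, Theorems 3 and 6])**.** *For arbitrary capacities, one can find in polynomial time an integer multiflow $F$ and a multicut $C$ with $\|C\|\le2(\gamma+1)\|F\|$. If $G$ is 1-edge-outerplanar (a cactus), they also satisfy $\|C\|\le4\|F\|$.*

*Proof.* Let $T$ be a spanning tree of maximum capacity, compute $F$ and $C_T$ in $T$, and set $C=\bigcup_{e\in C_T}\delta(e)$. This is a multicut by (a). By (b), every edge of $\delta(e)$ has capacity at most $c(e)$, so
$$\|C\|\le 2\|F\|\max_{e\in T}|\delta(e)|.$$
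Now $|\delta(e)|\le\gamma+1$, since $e$ is the only edge of $T$ in $\delta(e)$. When there is a single layer, Lemma 2 applies to every spanning tree, and gives $|\delta(e)|\le2$. $\square$

The exact algorithms of [1] rest on the fact that each net has at most $2^\gamma$ paths, which is proved there by induction. It also follows from the usual cycle space argument. The symmetric difference of two paths with the same ends and the same edges outside $T$ is a subgraph of $T$ with all degrees even, so it is empty. Thus the paths of net $i$ can be listed by adding fundamental cycles to $T[s_i,s'_i]$ modulo 2.

Bentz's enumerations then apply unchanged. For MaxEDP, try all choices of at most $\gamma$ edge-disjoint net paths that leave $T$, and solve the problem exactly on the unused edges of $T$. This is polynomial for fixed $\gamma$. For MinMC, try all sets of at most $2^\gamma|\mathcal N|$ edges. This is polynomial for fixed $\gamma$ and $|\mathcal N|$.

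## 6 Conclusion

The bound $4k$ is the product of three counts: two marked edges per path, two edges per layer in a fundamental cut, and $k$ layers. Planarity enters only through the second count. Theorem 2 shows that the integrality gap of MaxEDP in $k$-edge-outerplanar graphs is in fact at most $3k$, and we do not know its exact value.
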